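# A Sixth-Root Law for Outlier-Robust Convex Learning with Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mean estimation is dimension-free. If the covariance has operator norm $\sigma^2$ and trace $\nu^2$, and an adversary replaces an $\varepsilon$ fraction of $n$ samples, the optimal error is of order $\nu/\sqrt n+\sigma\sqrt\varepsilon$. For stochastic convex optimization with the same bounds on the gradient noise, existing robust algorithms pay $\sigma\sqrt{d/n}$ in dimension $d$. We show that neither expression is the minimax excess risk. For $d\le n/\sqrt\varepsilon$, the minimax risk is, up to absolute constants,

$$\frac{\nu}{\sqrt n}+\sigma\sqrt\varepsilon+\min\Big\{\nu\sqrt\varepsilon,\ \sigma\varepsilon^{1/3}(d/n)^{1/6}\Big\}.$$

We also determine the rate in a range of larger dimensions. The upper bound requires no Lipschitz or smoothness bound on the individual losses. It rests on an estimator of the proximal map whose stability, on every data set, is governed by the variance of the clean gradients.

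## 1 Introduction

In stochastic convex optimization (SCO), a learner receives $n$ examples from an unknown distribution $\mathcal D$ and aims to solve

$$\min_{w\in W}\ F(w):=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),$$

where $W\subset\mathbb R^d$ is the unit ball and each loss $\ell(\cdot;z)$ is convex. Its output $\hat w$ is judged by the *excess risk* $F(\hat w)-\min_W F$. We study the strong contamination model, in which an adversary inspects the sample and replaces an $\varepsilon$ fraction of it.

Two features of the covariance of $\nabla\ell(w;z)$ are relevant. Its trace, at most $\nu^2$, controls the sampling error. Its operator norm, at most $\sigma^2$, controls the damage that outliers can do. For linear losses the problem reduces to mean estimation, and the optimal rate is $\nu/\sqrt n+\sigma\sqrt\varepsilon$ in every dimension (Lugosi and Mendelson 2021).

For general convex losses, the best known robust algorithms attain $\tilde O(\sigma\sqrt\varepsilon+\sigma\sqrt{d/n})$ (Gao et al. 2025). This is optimal when the trace may be as large as $\sigma^2d$. However, it does not improve when the effective rank $\nu^2/\sigma^2$ is small, and it does not tend to zero when $d\ge n$. Clean SCO and robust mean estimation are both dimension-free, so one may ask whether robust SCO is too, and if not, how much the dimension costs. We answer both questions.

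### Our Contributions

We give a learner whose dimension-dependent error is $\sigma\varepsilon^{1/3}(d/n)^{1/6}$ for $d\le n/\sqrt\varepsilon$. For example, when $d=n$ and the effective rank is at most $\varepsilon n$, the guarantee improves from $\tilde O(\sigma)$ to $O(\sigma\varepsilon^{1/3})$.

We then prove a matching lower bound for all learners, with no logarithmic gap. In particular, reaching the error $O(\sigma\sqrt\varepsilon)$ requires $\Omega(d/\varepsilon)$ examples even when the effective rank is a large constant. Mean estimation needs only $O(1/\varepsilon)$ examples in that case.

The results concern statistical rates. Our learner is not computationally efficient.

### Related Works

Robust stochastic optimization was studied by Diakonikolas et al. (2019) and Prasad et al. (2020). The closest work is Gao et al. (2025), who estimate the gradient robustly at every point of a net. Their algorithm runs in polynomial time and needs only $F$ to be convex, whereas we use convexity of the individual losses. Blanc and Valiant (2025) show that adversaries who see the sample are equivalent to those who do not, up to a polynomial increase in sample size that also involves the logarithm of the domain size. Canonne et al. (2023) separate the two models for mean testing.

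Our upper bound uses several known ideas:

- Stability bounds that involve the gradient variance appear in Kuzborskij and Lampert (2018) and, including for proximal iterations, in Zhou, Liang and Zhang (2018).
- Insensitivity to deleting examples is the resilience property of Steinhardt, Charikar and Valiant (2018).
- Lipschitz extension over data sets is a tool of differential privacy (Blocki et al. 2013; Kasiviswanathan et al. 2013).
- Proximal steps with shrinking Gaussian noise form the localization scheme of Feldman, Koren and Talwar (2020). We analyze its accuracy by the inexact proximal point argument of Davis et al. (2021).
- Transferring holdout guarantees through a divergence bound follows Dwork et al. (2015), here with Rényi composition (Mironov 2017).

Our lower bound builds on the random constraints that Shalev-Shwartz et al. (2010) and Feldman (2016) used to make empirical risk minimization fail.

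## 2 Preliminaries and a Reduction to Stability

Examples belong to a set $\mathcal Z$, which we take to be countable to avoid questions of measurability. No bound depends on $\mathcal Z$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Assumption 1.** Every loss $\ell(\cdot;z)$ is convex and differentiable on $\mathbb R^d$.

**Assumption 2.** The risk $F$ is finite on $\mathbb R^d$, so that $\nabla F=\mathbb E\nabla\ell$. For every $w\in W$, the covariance $\Sigma_w$ of $\nabla\ell(w;z)$ under $\mathcal D$ satisfies

$$\Sigma_w\preceq\sigma^2I,\qquad \operatorname{tr}\Sigma_w\le\nu^2,$$

and $\|\nabla F(w)\|\le\sigma/\varepsilon$.

The last condition only excludes extremely steep population risks. For any fixed problem it holds once $\varepsilon$ is small.

Throughout, $k=\varepsilon n$ is a positive integer, $\varepsilon\le1/200$, and the effective rank $\rho:=\nu^2/\sigma^2$ lies in $[1,d]$. The adversary knows $\mathcal D$ and the learner, sees the i.i.d. sample, and replaces at most $k$ entries by arbitrary elements of $\mathcal Z$. It does not see the learner's coins. The inserted losses may have arbitrarily large gradients. The learner knows $\ell,\sigma,\nu$ and $\varepsilon$.

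The *minimax risk* $\mathcal R^*$ is the infimum of all $\alpha$ with the following property. For every $(\mathcal Z,\ell)$ satisfying Assumption 1, some learner has excess risk at most $\alpha$ with probability at least $3/4$, for every $\mathcal D$ satisfying Assumption 2 and every adversary.

Our rates involve the quantity

$$m:=\min\{x\ge1:\ x\log(1+\varepsilon x^2)\ge d/n\}.\tag{1}$$

**Definition 1.** A *sampler* is a map $X(S,\omega)\in W$, where $S$ is a data set and $\omega$ is a standard Gaussian vector. Write $Q_S$ for the law of $X(S,\omega)$. For $K\ge1$, the sampler is *$K$-stable* if

- **(a)** $X(S,\cdot)$ is $d^{-1/2}$-Lipschitz for every $S$;
- **(b)** $Q_{S'}(E)\le e^{K}Q_S(E)^{1/2}$ for all Borel sets $E$ and all $S,S'$ that differ in at most $k$ entries.

It is *$\alpha$-accurate* if, on clean i.i.d. data, its excess risk is at most $\alpha$ with probability at least $0.99$.

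One run of a stable sampler on contaminated data may still be poor, because $K$ can be large. We therefore run it many times and select one output.

**Repeat and validate.** Suppose that the sampler uses at most $n/2$ examples.

1. Run it $J=\lceil20e^{2K}\rceil$ times on the first examples, with independent noise, to obtain $x_1,\dots,x_J$.
2. Form $B=\min\{\lceil n/2\rceil,\lceil30K\rceil+8k\}$ disjoint buckets, each of size at least $n/(4B)$, from the last $\lceil n/2\rceil$ examples.
3. Output an $x_j$ that minimizes the median, over buckets, of the bucket average of $\ell(x_j;z)-\ell(x_1;z)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let the sampler be $K$-stable and $\alpha$-accurate. Against any adversary, with probability at least $0.9$, repeat and validate has excess risk at most*

$$\alpha+C\Big(\frac{\nu}{\sqrt d}+\sigma\sqrt{\frac Kd}\Big)\sqrt{\min\Big\{1,\frac{K+k}{n}\Big\}}\ e^{240K/n},$$

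*where $C$ is an absolute constant.*

Stability helps in two ways. By (b), validation pays for complexity $K$ in place of $d$. By (a), the loss differences being estimated have standard deviation of order $\nu/\sqrt d+\sigma\sqrt{K/d}$, even when the candidates are far apart.

## 3 Upper Bound for Robust Convex Learning

**Theorem 1 (Upper Bound).** *In every dimension, $\mathcal R^*\lesssim\nu\sqrt\varepsilon$. If $d\le n\varepsilon^{-0.9}$, then also*

$$\mathcal R^*\lesssim\frac{\nu}{\sqrt n}+\sigma\sqrt{\varepsilon m}.$$

The main difficulty is to construct a stable sampler. A regularized empirical minimizer is nonexpansive in the center of the regularizer, but one outlier can move it across the domain. Filtering outliers limits their influence, but need not preserve continuity in the center. The following lemma provides both properties. Write

$$p_\lambda(y)=\arg\min_{w\in W}\Big\{F(w)+\frac\lambda2\|w-y\|^2\Big\},$$

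and let $h(D,D')$ be the fraction of entries in which two data sets differ.

**Lemma 1 (Stable Proximal Estimator).** *Let Assumption 1 hold. For $N\ge1$, $\lambda,R>0$ and $\theta\in(0,1)$, there is a map $\hat p:\mathcal Z^N\times W\to\mathbb R^d$, not depending on $\mathcal D$, such that for all $D,D',y,y'$,*

$$\|\hat p(D,y)-\hat p(D,y')\|\le(1+\theta)\|y-y'\|,\tag{2}$$

$$\|\hat p(D,y)-\hat p(D',y)\|\le\Big(\frac{112\sigma}{\theta^2\lambda}+\frac{6R}{\theta}\Big)\sqrt{h(D,D')}.\tag{3}$$

*Moreover, let Assumption 2 hold and fix $y$ with $\|p_\lambda(y)-y\|\le R$. With probability at least $1-\theta$ over $D\sim\mathcal D^N$,*

$$\|\hat p(D,y)-p_\lambda(y)\|\le\frac{112\nu}{\theta^2\lambda\sqrt N}.\tag{4}$$

The trace appears in the accuracy bound (4) but not in the sensitivity bound (3).

**The sampler.** Let $\kappa=2^{50}$ and $L=\lceil\log_\kappa(1/\varepsilon)\rceil$. Given a sample budget $N$ and a target $t>0$, set

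$$n_i=\lceil2^{-i-2}N\rceil,\quad \lambda_i=t\kappa^{3i},\quad s_i=\kappa^{-2i},\quad R_i=2^{i+5}s_{i-1},\quad \theta_i=2^{-i}/200 .$$

Let $D_1,\dots,D_L$ be consecutive disjoint batches of sizes $n_i$. Let $\hat p_i$ be the map of Lemma 1 with parameters $(n_i,\lambda_i,R_i,\theta_i)$. Starting at $y_0=0$, compute

$$y_i=\Pi_W\Big(\hat p_i(D_i,y_{i-1})+\frac{s_i}{\sqrt d}\,\omega_i\Big),\qquad\omega_i\sim\mathcal N(0,I_d),\tag{5}$$

where $\Pi_W$ is the Euclidean projection. The output is $y_L$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $N\ge4L$, and let $t\ge\nu/\sqrt N+\sigma\sqrt\varepsilon$. The sampler (5) uses at most $N/2$ examples and is $O(t)$-accurate. For $N=n$, it is $K$-stable with*

$$K=1+C_1d\Big(\frac{\sigma^2\varepsilon}{t^2}+\varepsilon^{0.9}\Big),$$

*where $C_1\ge1$ is an absolute constant.*

*Outline of the Proof of Theorem 1.* The details are in the appendices. For Lemma 1, we first restrict attention to data sets whose empirical proximal point barely moves under deletions. On these, the proximal point is Lipschitz in $y$ and in $\sqrt h$, up to an additive error. The metric $\sqrt h$ embeds isometrically in Hilbert space, and one extra orthogonal coordinate per point absorbs the additive error. Kirszbraun's theorem then extends the estimator to all data sets.

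We apply Proposition 2 with $t\asymp\nu/\sqrt n+\sigma\sqrt{\varepsilon m}$, which gives $K\lesssim d/m$. When $K\le n$, the main validation error in Proposition 1 is $(\sigma/m)\sqrt{d/n}$. This equals $\sigma\sqrt{\varepsilon m}$ at $m=(d/(\varepsilon n))^{1/3}$, which is the source of the sixth root. The bound $\nu\sqrt\varepsilon$ comes from running the sampler once on about $1/\varepsilon$ random examples. ∎

Since $\varepsilon m\lesssim\varepsilon+d/n$ and $\nu\le\sigma\sqrt d$, the second bound of Theorem 1 is always $O(\sigma\sqrt\varepsilon+\sigma\sqrt{d/n})$. It is smaller than the rate of Gao et al. (2025) by a polynomial factor when $d\gg\rho+\varepsilon n$.

## 4 Lower Bound and the Minimax Rate

**Theorem 2 (Lower Bound).** *If $d\le n\varepsilon^{-0.9}$ or $\rho\le\varepsilon^{-0.8}$, then*

$$\mathcal R^*\gtrsim\frac{\nu}{\sqrt n}+\sigma\sqrt{\varepsilon\min\{\rho,m\}}.$$

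*Outline of the Proof of Theorem 2.* We split the coordinates into $M\asymp\min\{\rho,m\}$ blocks. In every block but one, rare examples point in a profitable direction. In the remaining block, the adversary finds a costly direction whose penalty happens to be absent from the sample, and inserts examples that point toward it.

The learner cannot identify the forged block. It must either give up the profit in many blocks or risk the penalty. Equation (1) determines the number of blocks for which these two costs are comparable. ∎

**Corollary 1 (Minimax Rate).** *If $d\le n\varepsilon^{-0.9}$ or $\rho\le\varepsilon^{-0.8}$, then*

$$\mathcal R^*\asymp\frac{\nu}{\sqrt n}+\min\{\nu\sqrt\varepsilon,\ \sigma\sqrt{\varepsilon m}\},$$

*where $\sigma\sqrt{\varepsilon m}$ has the following order.*

| Dimension | $\sigma\sqrt{\varepsilon m}$ |
|---|---|
| $d\le\varepsilon n$ | $\sigma\sqrt\varepsilon$ |
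| $\varepsilon n\le d\le n/\sqrt\varepsilon$ | $\sigma\varepsilon^{1/3}(d/n)^{1/6}$ |
| $d\ge n/\sqrt\varepsilon$ | $\sigma\sqrt{\varepsilon d/(n\log(e\sqrt\varepsilon\,d/n))}$ |

Fix a constant $C$, let $\rho$ be a sufficiently large constant, and let $\varepsilon$ be small. An error of $C\sigma\sqrt\varepsilon$ then forces $m=O(1)$, and hence $n=\Omega(d/\varepsilon)$. At the other extreme, when $m\ge\rho$, it is optimal to discard all but about $1/\varepsilon$ examples.

## 5 Conclusion

Under strong contamination and bounded gradient covariance, convex learning is strictly harder than mean estimation. For $\varepsilon n\le d\le n/\sqrt\varepsilon$, the contamination error grows by the factor $\min\{\sqrt\rho,(d/(\varepsilon n))^{1/6}\}$. We do not determine the rate when both $d>n\varepsilon^{-0.9}$ and $\rho>\varepsilon^{-0.8}$. Our hard instances have steep population risks, so a better rate may hold if $F$ is $O(\sigma)$-Lipschitz. It also remains open whether Theorem 1 can be attained in polynomial time.

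## Appendix A: Proof of Main Results

We use two standard facts about a standard Gaussian vector $\omega$ and a $\beta$-Lipschitz function $\phi$ (Boucheron, Lugosi and Massart 2013). The Poincaré inequality gives $\operatorname{Var}\phi(\omega)\le\mathbb E\|\nabla\phi(\omega)\|^2$. Gaussian concentration gives $\Pr(\phi>\mathbb E\phi+\beta\sqrt{2u})\le e^{-u}$.

### A.1 Proof of Proposition 1

Let $S_1$ and $S_2$ be the clean versions of the sampler's input and of the validation data. Put $Q=Q_{S_1}$, and let $\tilde Q$ be the sampler's law on the contaminated input. Set $u=30K$.

**Step 1: variance of the losses.** Fix $S_1$ and define

$$\eta(w;z)=\ell(w;z)-\ell(0;z)-F(w)+F(0),\qquad \bar\eta(z)=\mathbb E_{w\sim Q}\,\eta(w;z),$$

$$g(w)=\|\eta(w;\cdot)-\bar\eta\|_{L^2(\mathcal D)}.$$

Integrating the gradient along a segment and using $\Sigma_w\preceq\sigma^2I$ gives $\|\eta(w;\cdot)-\eta(w';\cdot)\|_{L^2}\le\sigma\|w-w'\|$. Hence $g$ is $\sigma$-Lipschitz.

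Apply the Poincaré inequality to $\omega\mapsto\eta(X(S_1,\omega);z)$ for each $z$. By property (a),

$$\mathbb E_Q\,g^2=\mathbb E_z\operatorname{Var}_{w\sim Q}\eta(w;z)\le\frac1d\,\mathbb E_{w\sim Q}\mathbb E_z\|\nabla\eta(w;z)\|^2\le\frac{\nu^2}d.$$

Gaussian concentration now gives $Q(g>g_0)\le e^{-u}$, where $g_0=\nu/\sqrt d+\sigma\sqrt{2u/d}$.

**Step 2: validation on clean data.** Let $\tau=32g_0\sqrt{B/n}\,e^{4u/B}$. Call a bucket of $S_2$ *bad for $w$* if its average of $\eta(w;\cdot)-\bar\eta$ exceeds $\tau$ in absolute value. Let $E$ be the set of $w\in W$ with at least $B/8$ bad buckets.

Suppose that $g(w)\le g_0$. The bucket averages are independent and centered. By Chebyshev's inequality, each bucket is bad with probability at most $4Bg_0^2/(n\tau^2)=2^{-8}e^{-8u/B}$. Therefore

$$\Pr_{S_2}(w\in E)\le2^B\big(2^{-8}e^{-8u/B}\big)^{B/8}=e^{-u}.$$

It follows that $\mathbb E\,Q(E)\le2e^{-u}$.

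Let $G$ be the set of points of $W$ with excess risk at most $\alpha$. Accuracy gives $\mathbb E\,Q(W\setminus G)\le0.01$. By Markov's inequality, with probability at least $0.97$ over the clean sample,

$$Q(E)\le200e^{-u}\quad\text{and}\quad Q(G)\ge1/2.\tag{6}$$

**Step 3: contaminated data.** Condition on a clean sample satisfying (6) and on the adversary's replacements. The sets $E$ and $G$ are now fixed. Property (b), applied in both directions, gives

$$\tilde Q(E)\le15e^{-14K},\qquad \tilde Q(G)\ge e^{-2K}/4.$$

The probability that some candidate lies in $E$ is at most $315e^{-12K}<0.01$. The probability that none lies in $G$ is at most $e^{-5}<0.01$.

**Step 4: selection.** Suppose that neither failure occurs. For each $j$, fewer than $3B/8$ buckets are contaminated, bad for $x_j$, or bad for $x_1$. Every other bucket estimates $F(x_j)-F(x_1)$ to within $2\tau$, because $\bar\eta$ cancels. The median does so as well. The selected point therefore has excess risk at most $\alpha+4\tau$.

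Finally, $B/n\lesssim\min\{1,(K+k)/n\}$ and $4u/B\le4+240K/n$. Substituting these into $\tau$ gives the claim. ∎

### A.2 Proof of Proposition 2

The batches contain at most $N/4+L\le N/2$ examples.

**Accuracy.** Let $u_0$ minimize $F$ over $W$, and put $u_i=p_{\lambda_i}(y_{i-1})$. We claim that, with probability at least $0.99$, for all $1\le i\le L$,

$$\|u_i-y_{i-1}\|\le R_i,\qquad \|y_i-u_i\|\le16\cdot2^is_i.\tag{7}$$

The second inequality holds for $i=0$. We proceed by induction.

For $i\ge2$, put $y'=u_{i-1}+\kappa^{-3}(y_{i-2}-u_{i-1})$. Since $\lambda_i(y'-u_{i-1})=\lambda_{i-1}(y_{i-2}-u_{i-1})$, the optimality condition gives $p_{\lambda_i}(y')=u_{i-1}$. Also,

$$\|y'-u_{i-1}\|\le R_{i-1}/\kappa^3\le R_i/2.$$

For $i=1$, the point $y'=u_0$ has both properties. Proximal maps are nonexpansive, so

$$\|u_i-y_{i-1}\|\le\|y_{i-1}-y'\|+\|u_{i-1}-y_{i-1}\|\le2\|y_{i-1}-u_{i-1}\|+R_i/2\le R_i.$$

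The batch $D_i$ is independent of the earlier stages, so (4) applies. Markov's inequality gives $\|\omega_i\|^2\le d/\theta_i$ with probability at least $1-\theta_i$. Thus, except with probability $2\theta_i$,

$$\|y_i-u_i\|\le\frac{112\nu}{\theta_i^2\lambda_i\sqrt{n_i}}+\frac{s_i}{\sqrt{\theta_i}}\le s_i+15\cdot2^{i/2}s_i\le16\cdot2^is_i.$$

The middle step uses $t\ge\nu/\sqrt N$ and $\kappa=2^{50}$. Since $\sum_i2\theta_i\le0.01$, claim (7) follows.

On this event, the definition of $u_i$ gives

$$F(u_i)-F(u_{i-1})\le\frac{\lambda_i}2\|u_{i-1}-y_{i-1}\|^2\le128\kappa^3t\,(4/\kappa)^{i-1}.$$

These terms sum to $O(t)$. Moreover, $2^Ls_L\le\varepsilon^{3/2}$ and $F$ is $(\sigma/\varepsilon)$-Lipschitz on $W$. Hence $F(y_L)-F(u_L)\le16\sigma\sqrt\varepsilon\le16t$.

**Property (a).** Consider two runs on the same data with noise $\omega$ and $\omega'$. By (2), their outputs differ by at most

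$$\prod_i(1+\theta_i)\sum_i\frac{s_i}{\sqrt d}\|\omega_i-\omega_i'\|\le\frac{\|\omega-\omega'\|}{\sqrt d}.$$

**Property (b).** Let $N=n$, and let $S,S'$ differ in at most $k$ entries. Then $h(D_i,D_i')\le2^{i+2}\varepsilon$.

Consider the sequence of vectors in (5) before projection. Given the same past, its $i$th term is Gaussian with covariance $(s_i^2/d)I$ under both data s. By (3), the two means differ by at most a deterministic $\delta_i$ with

$$\frac{\delta_i^2}{s_i^2}\lesssim32^i\varepsilon\Big(\frac{\sigma^2}{t^2\kappa^{2i}}+1\Big).$$

Since $32^L\le32\varepsilon^{-0.1}$, we obtain $\sum_i\delta_i^2/s_i^2\lesssim\sigma^2\varepsilon/t^2+\varepsilon^{0.9}$.

The likelihood ratio at stage $i$ has conditional second moment at most $\exp(d\delta_i^2/s_i^2)$. Integrating from the last stage to the first, the likelihood ratio of the whole sequence has second moment at most $e^{2K}$, for a suitable $C_1$. The Cauchy–Schwarz inequality gives (b). ∎

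### A.3 Proof of Theorem 1

**The first bound.** Choose $N=\lfloor1/(20\varepsilon)\rfloor$ distinct indices uniformly at random. We have $N\ge4L$ because $\varepsilon\le1/200$. Run the sampler on these examples with $t=\nu/\sqrt N+\sigma\sqrt\varepsilon\lesssim\nu\sqrt\varepsilon$.

The clean examples at these indices are i.i.d. The probability that any of them was replaced is at most $N\varepsilon\le0.05$. By Proposition 2, the excess risk is $O(\nu\sqrt\varepsilon)$ with probability at least $0.94$.

**The second bound.** Let $d\le n\varepsilon^{-0.9}$. We first note that

$$d/m\le n\log(1+\varepsilon m^2),\qquad m\le2d,\qquad m\le2\varepsilon^{-0.9}.\tag{8}$$

The first inequality is (1), and it is an equality if $m>1$. In that case $d/n\ge m\varepsilon/2$, which gives the second. The third is immediate if $m\le\varepsilon^{-1/2}$, and otherwise follows from $m\log2\le d/n$.

Apply Proposition 2 with $N=n$ and $t=\nu/\sqrt n+\sigma\sqrt{480C_1\varepsilon m}$. Then

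$$K\le1+\frac{d}{480m}+C_1d\varepsilon^{0.9}.$$

By (8) and $d\varepsilon^{0.9}\le n$, this implies

$$K\lesssim d/m,\qquad (K+k)/n\lesssim\varepsilon m^2,\qquad e^{480K/n}\lesssim1+\varepsilon m^2.$$

Use the inequality $\min\{1,x\}(1+x)\le2x$ with $x=\varepsilon m^2$. Proposition 1 then bounds the excess risk by a constant times

$$t+\Big(\frac{\nu}{\sqrt d}+\frac{\sigma}{\sqrt m}\Big)\sqrt\varepsilon\,m=t+\nu\sqrt{\frac{\varepsilon m^2}{d}}+\sigma\sqrt{\varepsilon m}.$$

It remains to bound the middle term. If $m=1$, it is at most $\sigma\sqrt\varepsilon$ because $\rho\le d$. If $m>1$, then $d/n=m\log(1+\varepsilon m^2)\ge\varepsilon m^3/(1+\varepsilon m^2)$, and so

$$\frac{\varepsilon m^2}{d}\le\frac{1/m+\varepsilon m}{n}\lesssim\frac1n.\qquad∎$$

### A.4 Proof of Theorem 2

We give three random instances. On each, every learner incurs the stated risk with probability at least $1/3$. By averaging, the same holds for some fixed distribution and adversary. Put $p=\varepsilon/12$.

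**The term $\nu/\sqrt n$.** Let $r=\lfloor\rho\rfloor$ and $\delta=1/(20\sqrt n)$, and let $\chi$ be uniform on $\{\pm1\}^r$. Take $\ell(w;z)=-\sigma\langle z,w\rangle$ on the first $r$ coordinates, where the $z_j$ are independent signs with means $\delta\chi_j$. Assumption 2 holds in the stated range.

By Pinsker's inequality, changing one $\chi_j$ changes the law of the sample by at most $0.07$ in total variation. Hence the fraction $\phi$ of indices with $\chi_j\hat w_j\le0$ has mean at least $0.46$, and $\Pr(\phi\ge0.1)\ge0.4$. The excess risk is

$$\sigma\delta\big(\sqrt r-\langle\chi,\hat w\rangle\big)\ge\frac{\sigma\delta\sqrt r}{2}\Big\|\hat w-\frac{\chi}{\sqrt r}\Big\|^2\ge\frac{\sigma\delta\sqrt r\,\phi}{2}.$$

**The term $\sigma\sqrt\varepsilon$.** Let $\chi$ be a uniform sign and $\ell(w;z)=-\sigma zw_1/\sqrt p$. Let $z=\chi$ with probability $p$, and $z=0$ otherwise. With probability at least $11/12$, at most $k$ examples are nonzero, and the adversary erases them all. Thus, with probability at least $11/24$, we have $\chi\hat w_1\le0$ and excess risk at least $\sigma\sqrt p$.

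**The term $\sigma\sqrt{\varepsilon\min\{\rho,m\}}$.** Let $M=\lfloor\min\{\rho,m\}/200\rfloor$. If $M<2$, the previous bound suffices, so assume $M\ge2$. The hypothesis, together with (8) when $d\le n\varepsilon^{-0.9}$, gives $M\le1/\varepsilon$.

*Construction.* Use $M$ blocks of $b=\lfloor d/M\rfloor$ coordinates each. Put $u=n\log(1+\varepsilon M^2)$. Then $u\ge\varepsilon n\ge1$ and $b\ge100d/m\ge100u$.

Fix a set $V$ of $\lfloor e^{b/16}\rfloor$ unit vectors in $\mathbb R^b$ with pairwise inner products at most $1/2$. Such a set exists because a pair of normalized random sign vectors violates this condition with probability at most $e^{-b/8}$. Set

$$a=\frac1{\sqrt M},\qquad q=\frac{\varepsilon M^2}{1+\varepsilon M^2},\qquad s=\frac{\sigma}{4\sqrt{q(1-q)}},\qquad\gamma=\frac{\sigma\sqrt p}{2}.$$

For $A\subseteq V$ and $x\in\mathbb R^b$, define the convex function

$$H_A(x)=s\max\Big\{0,\ \|x\|-a,\ \max_{v\in A}\big(\langle v,x\rangle-7a/8\big)\Big\}.$$

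An example is $z=(A_j,c_j)_{j\le M}$ with $A_j\subseteq V$ and $c_j\in V\cup\{0\}$. Writing $w_j$ for the $j$th block of $w$, its loss is

$$\ell(w;z)=\sum_{j=1}^M\Big(H_{A_j}(w_j)-\frac{\sigma}{2\sqrt p}\langle c_j,w_j\rangle\Big).$$

Choose a uniform index $I\in[M]$, and independent uniform $v_j\in V$ for $j\ne I$. Under $\mathcal D$, all of the following choices are independent.

- For $j\ne I$, the set $A_j$ contains each element of $V\setminus\{v_j\}$ with probability $q$, and never contains $v_j$. Also, $c_j=v_j$ with probability $p$, and $c_j=0$ otherwise.
- The set $A_I$ contains each element of $V$ with probability $q$, and $c_I=0$.

*Verification of the assumptions.* Let $C_v=\{x:\langle v,x\rangle-7a/8\ge(\|x\|-a)_+\}$. On $C_v$ we have $\langle v,x\rangle\ge7a/8$ and $\langle v,x\rangle\ge\|x\|-a/8$. Averaging these with weights $1/8$ and $7/8$ gives $\langle v,x\rangle\ge7\|x\|/8>0$.

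A common point of $C_v$ and $C_{v'}$ would force $\|v+v'\|\ge7/4$, and hence $\langle v,v'\rangle\ge17/32$. So these closed sets are pairwise disjoint.

Near any point, $H_A$ therefore depends on $A$ only through the membership of at most one vector. Its gradient has total variance at most $4s^2q(1-q)=\sigma^2/4$ almost everywhere. The linear term adds at most $\sigma^2/4$. The blocks are independent, so $\Sigma_w\preceq\sigma^2I$ and $\operatorname{tr}\Sigma_w\le M\sigma^2\le\nu^2$.

Since $M\le1/\varepsilon$, the Lipschitz constant of $F$ is at most

$$\sqrt M(s+\gamma)=\frac\sigma4\Big(\frac1{\sqrt{\varepsilon M}}+\sqrt\varepsilon\,M^{3/2}\Big)+\frac\sigma2\sqrt{Mp}\le\frac\sigma\varepsilon.$$

Convolving all losses with one narrow, smooth, compactly supported probability density makes them differentiable. This preserves convexity and, by Jensen's inequality, the bounds above. It changes $F$ by an arbitrarily small amount uniformly, so we may analyze the unsmoothed risk.

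*Excess risk.* The risk is a sum over blocks. Since $s\ge\gamma$, each block $j\ne I$ has minimum $-\gamma a$, attained at $av_j$. Block $I$ has minimum $0$, attained at $0$. These minimizers together form a point of $W$, so the excess risk is a sum of nonnegative block contributions.

Given any $v_I\in V$, call block $j$ *high* if $\langle v_j,\hat w_j\rangle\ge15a/16$, and *low* otherwise. A low block $j\ne I$ contributes at least $\gamma a/16$. If block $I$ is high, it contributes at least $qsa/16$, where $qs=\sigma\sqrt\varepsilon M/4$. Hence the excess risk is $\Omega(\sigma\sqrt{\varepsilon M})$ on the event

$$\mathcal E=\{\text{block }I\text{ is high}\}\cup\{\text{at least }M/3\text{ blocks other than }I\text{ are low}\}.$$

*The adversary.* Let $U\subseteq V$ consist of the vectors that appear in none of the $n$ sampled sets $A_I$. The adversary chooses $v_I$ uniformly from $U$, or arbitrarily if $U$ is empty. It marks each example independently with probability $p$. If at most $k$ examples are marked, it changes $c_I$ to $v_I$ in all of them. Otherwise it does nothing, which happens with probability at most $1/12$.

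*Indistinguishability.* In an ideal experiment, $v_I$ is uniform on $V$ and block $I$ is generated like every other block. Then $I$ is independent of $(v_1,\dots,v_M,\hat w)$.

If at most half of the blocks are low, block $I$ is high with conditional probability at least $1/2$. Otherwise, at least $\lfloor M/2\rfloor\ge M/3$ blocks other than $I$ are low. So $\mathcal E$ has ideal probability at least $1/2$.

Apart from the budget restriction, the two experiments differ only in the joint law of $v_I$ and the list $\mathbf A$ of sampled sets in block $I$. Let $P$ be the clean law of $\mathbf A$. Under $P$, the size $|U|$ is binomial with mean

$$\mu=|V|(1-q)^n=|V|e^{-u}\ge\tfrac12e^{5.25u}>36.$$

The ideal probability of $(\mathbf A,v)$ is $P(\mathbf A)\mathbf 1\{v\in U\}/\mu$. When $U\neq\emptyset$, its real probability is $P(\mathbf A)\mathbf 1\{v\in U\}/|U|$. The total variation distance is therefore

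$$\mathbb E_P\big(|U|/\mu-1\big)_+=\tfrac12\,\mathbb E_P\big||U|/\mu-1\big|\le\frac1{2\sqrt\mu}\le\frac1{12}.$$

Thus $\mathcal E$ has real probability at least $1/2-1/12-1/12=1/3$. Taking the largest of the three lower bounds proves the theorem. ∎

### A.5 Proof of Corollary 1

For $d\le n\varepsilon^{-0.9}$, combine Theorems 1 and 2.

Now let $d>n\varepsilon^{-0.9}$ and $\rho\le\varepsilon^{-0.8}$. If $m\le\varepsilon^{-0.8}$, then (1) gives $\varepsilon^{-0.9}\le m\log(1+\varepsilon^{-0.6})\lesssim m\varepsilon^{-0.1}$. So $m\gtrsim\varepsilon^{-0.8}\ge\rho$ in every case, and Theorem 2 matches the upper bound $\nu\sqrt\varepsilon$.

For $d\le n/\sqrt\varepsilon$, we have $\varepsilon m^2\lesssim1$, so (1) gives $m\asymp1+(d/(\varepsilon n))^{1/3}$. For larger $d$, the number $y=\sqrt\varepsilon\,m$ solves $y\log(1+y^2)=x$ with $x=\sqrt\varepsilon\,d/n\ge1$, and hence $y\asymp x/\log(ex)$. This yields the table. ∎

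## Appendix B: Proof of Technical Lemmas for the Proximal Estimator

The first lemma is a resilience bound of a standard type, made uniform over subset sizes.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors with covariance at most $\sigma^2I$ and $\mathbb E\|\xi_i\|^2\le\nu^2$, and let $\theta\in(0,1)$. With probability at least $1-\theta$, every $T\subseteq[N]$ with $|T|\ge N/2$ satisfies*

$$\Big\|\frac1{|T|}\sum_{i\in T}\xi_i\Big\|\le\beta_T:=\frac{28}{\theta}\Big(\frac{\nu}{\sqrt N}+\sigma\sqrt{1-\frac{|T|}N}\Big).$$

*Proof.* For $j\ge0$, put $\tau_j=\sigma\sqrt{N/(4^j\rho)}$ and

$$Y_j=\sup_{\|v\|\le1}\sum_{i=1}^N\Big[(\langle v,\xi_i\rangle-\tau_j)_+-\mathbb E(\langle v,\xi_i\rangle-\tau_j)_+\Big]\ge0.$$

Let $\zeta_i$ be independent uniform signs. Symmetrization and the contraction inequality for the 1-Lipschitz map $x\mapsto(x-\tau_j)_+$ give

$$\mathbb EY_j\le2\,\mathbb E\Big\|\sum_i\zeta_i\xi_i\Big\|\le2\nu\sqrt N.$$

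Hence $Y=\|\sum_i\xi_i\|+\sum_{j\ge0}2^{-j}Y_j$ has mean at most $5\nu\sqrt N$. With probability at least $1-\theta$, we have $Y\le5\nu\sqrt N/\theta$.

Let $U=[N]\setminus T$, and take the least $j\ge0$ with $|U|\le4^j\rho$. Then $2^j\nu\le\nu+2\sigma\sqrt{|U|}$. Since $(x-\tau)_+\le x^2/(4\tau)$,

$$\Big\|\sum_{i\in U}\xi_i\Big\|\le|U|\tau_j+\frac{N\sigma^2}{4\tau_j}+Y_j\le\frac54\,2^j\nu\sqrt N+Y_j.$$

Therefore

$$\Big\|\sum_{i\in T}\xi_i\Big\|\le2^j\Big(Y+\frac54\nu\sqrt N\Big)\le\frac{7\sqrt N}{\theta}\big(\nu+2\sigma\sqrt{|U|}\big).$$

Dividing by $|T|\ge N/2$ completes the proof. ∎

We use the extension theorem of Kirszbraun (1934), in its Hilbert space form (Valentine 1945). It states that a Lipschitz map from any subset of a Hilbert space into $\mathbb R^d$ extends to the whole space with the same Lipschitz constant.

*Proof of Lemma 1.* For $D=(z_1,\dots,z_N)$ and a nonempty $T\subseteq[N]$, let

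$$p_{D,T}(y)=\arg\min_{w\in W}\Big\{\frac1{|T|}\sum_{i\in T}\ell(w;z_i)+\frac\lambda2\|w-y\|^2\Big\}.$$

This map is nonexpansive in $y$. Call $(D,y,x)\in\mathcal Z^N\times W\times W$ *certified* if

$$\|x-y\|\le R\quad\text{and}\quad\|p_{D,T}(y)-x\|\le\beta_T/\lambda\ \text{ for all }T\text{ with }|T|\ge N/2.$$

The set $\mathcal C$ of certified triples does not depend on $\mathcal D$.

**Step 1: clean data are certified.** Fix $y$ as in the lemma. Put $x=p_\lambda(y)$ and $\xi_i=\nabla\ell(x;z_i)-\nabla F(x)$, and let $\bar\xi_T$ be the average of the $\xi_i$ over $T$.

Subtract $\langle\bar\xi_T,w\rangle$ from the objective defining $p_{D,T}(y)$. The resulting convex function has the same gradient at $x$ as the population proximal objective, so $x$ minimizes it over $W$. Strong convexity gives $\|p_{D,T}(y)-x\|\le\|\bar\xi_T\|/\lambda$. By Lemma 2, $(D,y,p_\lambda(y))\in\mathcal C$ with probability at least $1-\theta$.

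**Step 2: certified triples are consistent.** Put

$$a=\frac{56\sigma}{\theta\lambda}+3R,\qquad b=\frac{56\nu}{\theta\lambda\sqrt N}.$$

Any two certified triples $(D,y,x)$ and $(D',y',x')$, with $h=h(D,D')$, satisfy

$$\|x-x'\|\le\|y-y'\|+a\sqrt h+b.\tag{9}$$

Indeed, if $h\le1/2$, let $T$ be the set of positions where $D$ and $D'$ agree. Then $p_{D,T}=p_{D',T}$, so $\|x-x'\|\le\|y-y'\|+2\beta_T/\lambda$. If $h>1/2$, then $\|x-x'\|\le\|y-y'\|+2R\le\|y-y'\|+3R\sqrt h$.

**Step 3: extension.** Write $\mathbf e$ for standard basis vectors, and define

$$\varphi(D)=(2N)^{-1/2}\sum_{i=1}^N\mathbf e_{(i,z_i)}\in\ell_2([N]\times\mathcal Z).$$

Then $\|\varphi(D)-\varphi(D')\|^2=h(D,D')$. Embed each $c=(D,y,x)\in\mathcal C$ as

$$\iota(c)=\Big(y,\ \frac a\theta\,\varphi(D),\ \frac b\theta\,\mathbf e_c\Big)\in\mathbb R^d\oplus\ell_2([N]\times\mathcal Z)\oplus\ell_2(\mathcal C).$$

Distinct triples have orthogonal last components. By (9) and the Cauchy–Schwarz inequality,

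$$\|x-x'\|\le\sqrt{1+2\theta^2}\,\|\iota(c)-\iota(c')\|\le(1+\theta)\|\iota(c)-\iota(c')\|.$$

Extend the map $\iota(c)\mapsto x$ to a $(1+\theta)$-Lipschitz map $\Phi$ on the whole Hilbert space, and define

$$\hat p(D,y)=\Phi\Big(y,\ \frac a\theta\,\varphi(D),\ 0\Big).$$

Inequalities (2) and (3) follow from the Lipschitz property and $1+\theta\le2$.

If $c=(D,y,x)$ is certified, the argument of $\Phi$ above is at distance $b/\theta$ from $\iota(c)$. Hence $\|\hat p(D,y)-x\|\le2b/\theta$. Together with Step 1, this proves (4). ∎
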